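\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{main}{Main Theorem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{t-SNE, Force Sinks and Their Basins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zhang \& Steinerberger proposed coloring a t-SNE embedding by the forces acting on its points and reading the \textit{sinks} of the force field as subclusters. We ask how many sinks there are. At fixed perplexity, the order of magnitude does not depend on the structure of the data: for any $n$ points in $\R^d$ with $k$-nearest neighbor affinities, a minimizer of the t-SNE energy has between $n/C$ and $Cn$ sinks, and no sink attracts more than $C$ samples. The constant $C$ depends only on $d$ and $k$. The lower bound persists for every embedding whose energy is within a small fixed constant of the infimum. The proof has two independent parts. First, optimal embeddings have dimension uniformly below two: every disk of radius $R \geq 1$ contains $O(R^{2-\gamma})$ points. Second, a convergent sum of Cauchy kernels in the plane, finite or infinite, has no curve of critical points.
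\end{abstract}
\maketitle

\section{Introduction}
t-SNE \cite{maaten} draws a data set in the plane by letting its points attract and repel one another until they come to rest. Zhang \& Steinerberger \cite{zs} suggested plotting the attractive forces that remain at rest. In their \textit{forceful colorings} the arrows converge to a small number of sinks. They find one sink in a Gaussian cluster and several in the digit 5 of MNIST, where the sinks appear to correspond to styles of handwriting. On this evidence they propose using sinks to identify subclusters, and using the force field to measure how homogeneous a cluster is.

Both uses presuppose that the number of sinks reflects the data. A larger sample from one Gaussian should still have few sinks, and a subpopulation making up a tenth of the data should be able to occupy one basin. We show that, for optimal embeddings at fixed perplexity, neither happens. Every data set produces a number of sinks proportional to its size.\\

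\textbf{Existing results.}
Linderman \& Steinerberger \cite{ls} and Arora, Hu \& Kothari \cite{arora} give conditions under which t-SNE displays clusters that are present in the data. In the other direction, Bergam, Snoeck \& Verma \cite{bergam} show that the strength of a clustering cannot be inferred from the output, Li \& Mossel \cite{li} prove that minimizers collapse when the affinities are nearly uniform, and Haridas \& Murray \cite{haridas} study symmetric critical points that show spurious clusters.

The closest work concerns sparse affinities. Murray \& Pickarski \cite{mp} show that minimizers have no limit without rescaling. Calder, Huang, Murray \& Pickarski \cite{calder} derive a continuum energy and prove that, because of microstructure, it has no minimizer when the dimension is reduced. Both papers concern samples from a density and the behavior of the picture at large scales. Sinks are decided at the unit scale, so we need estimates for the discrete minimizer in every disk. We obtain these for arbitrary point sets. We know of no earlier rigorous result on force sinks.

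Excluding curves of equilibria is a classical problem in electrostatics. Enciso \& Peralta-Salas \cite{enciso} recently solved it for finitely many Coulomb charges of one sign in $\R^3$, using an associated complex algebraic curve. We also complexify. However, we need the statement for infinitely many points, where the curve need not be algebraic.\\

\textbf{Outline of the paper.} The argument has two parts.
\begin{enumerate}
\item \textbf{Force Sinks.} At equilibrium, the sinks are the local maxima of a sum of Cauchy kernels. In \S 2 we explain that such a sum has no level ridges, and that every sufficiently thin picture therefore has linearly many sinks.
\item \textbf{Optimal Embeddings.} In \S 3 we state that t-SNE minimizers are thin, and we give the Main Theorem.
\end{enumerate}
The proofs are in \S 4. The examples in \S 5 indicate the limits of the results.

\section{Force Sinks}
\subsection{The force field.} For $v \in \R^2$, write
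$$ w(v) = \frac{1}{1+|v|^2} \qquad \mbox{and} \qquad \ell(v) = \log(1+|v|^2).$$
Let $p_{ij} = p_{ji} \geq 0$ be affinities with $\sum_{i \neq j} p_{ij} = 1$. Up to an additive constant, the t-SNE energy of $y = (y_1, \dots, y_n) \in (\R^2)^n$ is
$$ E(y) = \sum_{i \neq j} p_{ij}\, \ell(y_i - y_j) + \log Z(y), \qquad Z(y) = \sum_{i \neq j} w(y_i - y_j).$$
We define the \textit{potential} of the picture by
$$ u(z) = \sum_{j} w(z - y_j).$$
Differentiating the energy gives
$$ -\frac{\partial E}{\partial y_i} = 4 \sum_{j \neq i} p_{ij}\, w(y_i - y_j)(y_j - y_i) - \frac{2}{Z} \nabla u(y_i).$$
The first term is the attractive force plotted in \cite{zs}. At any equilibrium it equals $2\nabla u(y_i)/Z$. The forceful coloring can thus be computed from the picture alone, and it extends to the \textit{force field} $2\nabla u/Z$ on the whole plane. We use the same field away from equilibrium, where it is the negative of the repulsive force. This description of the repulsion is familiar from fast implementations \cite{pezzotti}.

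\subsection{Sinks and basins.} A \textit{sink} is a local maximum of $u$. A \textit{streamline} is a solution of $\dot z = \nabla u(z)$. The critical points of $u$ lie in the convex hull of the picture, so by Theorem \ref{thm:ridge} below there are finitely many. Consequently every streamline converges, and every sink attracts a neighborhood of itself.

A \textit{basin} is the set of samples $y_i$ whose streamlines converge to a given critical point. We allow critical points other than sinks so that the basins partition the data. Partitioning by sinks is therefore mode clustering in the sense of Fukunaga \& Hostetler \cite{fh}, applied to the picture with the Cauchy kernel.

\subsection{Ridges.} Call a finite or infinite sequence of points in the plane \textit{$(A,\gamma)$-thin} if every closed disk of radius $R \geq 1$ contains at most $AR^{2-\gamma}$ of them. Here $0 < \gamma \leq 1$, and repetitions are allowed.

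\begin{quote}
\textbf{Main idea.} The potential of a thin picture is bounded. A long streamline must therefore contain a stretch on which $\nabla u$ is very small. Arbitrarily long streamlines would produce, in the limit, a possibly infinite configuration with a whole curve of critical points. No such configuration exists.
\end{quote}

\begin{thm} \label{thm:ridge}
Let $a_1, a_2, \dots$ be a nonempty finite or infinite sequence in $\R^2$ with $\sum_j w(a_j) < \infty$. Then every critical point of $u(z) = \sum_j w(z - a_j)$ is isolated.
\end{thm}

No genericity or separation is assumed. This matters because we have no control over the limiting configurations to which the theorem is applied.

\begin{thm} \label{thm:thin}
There is $C = C(A, \gamma)$ such that every $(A,\gamma)$-thin configuration of $n$ points has between $n/C$ and $Cn$ sinks, and each of its basins contains at most $C$ points.
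\end{thm}

\section{The Number of Sinks for t-SNE}
\subsection{Motivation.} Theorem \ref{thm:thin} applies to any picture, however it was produced. It remains to decide whether t-SNE pictures are thin. We work with the affinities used by the standard implementations \cite{bh, fit}. Let $x_1, \dots, x_n \in \R^d$ be distinct, let $n > k$, and set
\begin{equation} \label{eq:p}
p_{ij} = \frac{p_{i|j} + p_{j|i}}{2n},
\end{equation}
where $p_{\cdot|i}$ is any probability vector supported on the $k$ nearest neighbors of $x_i$. In practice the weights are Gaussian and $k$ is three times the perplexity. We assume nothing else about the data or the weights.

\subsection{Nearest Neighbor Graphs and their Embeddings.} B\"ohm, Berens \& Kobak \cite{bohm} observed numerically that $Z$ grows about linearly in $n$. Since $\sum_i u(y_i) = Z + n$, this says that the potential is bounded on average over the samples. A streamline climbs towards the places where $u$ is largest, so we need a bound that holds everywhere.

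\begin{thm} \label{thm:density}
There are $\gamma = \gamma(d) > 0$ and $A = A(d,k)$ such that, for all affinities of the form \eqref{eq:p}, every minimizer of $E$ is $(A,\gamma)$-thin.
\end{thm}

In particular, for large $n$ a minimizer has diameter at least $c\, n^{1/(2-\gamma)}$. This exceeds, by a power of $n$, the diameter of a disk filled at constant density.

\subsection{Counting sinks.} We can now answer our question.

\begin{main}
For all $d, k \geq 1$ there are $C$ and $\eta_0 > 0$ such that the following holds for every data set in $\R^d$ and all affinities of the form \eqref{eq:p}.
\begin{enumerate}
\item If $y$ minimizes $E$, then it has between $n/C$ and $Cn$ sinks, and every basin contains at most $C$ samples.
\item If $E(y) \leq \inf E + \eta$ with $0 < \eta \leq \eta_0$, then $y$ has at least $n/C$ sinks, and all but $C \eta^{1/(4d+4)} n$ samples lie in basins of at most $C$ samples.
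\end{enumerate}
\end{main}

The tolerance $\eta_0$ does not depend on $n$, and part (2) does not require the infimum to be attained. A single Gaussian, a mixture of ten Gaussians, a regular lattice and a curve all have $\asymp n$ sinks. In a minimizer, any subpopulation of $s$ samples is spread over at least $s/C$ basins.

Smoothing the field at a fixed scale does not remove the effect. If $w$ is replaced by $w(\cdot/h)$ in the definition of $u$, part (1) still holds with $C = C(d,k,h)$, because a rescaled thin configuration is thin.

The constant $C$ comes from compactness, and we do not claim that it is small. The theorem is consistent with the experiments of \cite{zs}, where subclusters have a few hundred samples. It shows that, in optimal embeddings, basins cannot keep growing with the sample.

\subsection{Open Problems.}
\begin{enumerate}
\item \textbf{Local minima.} Our proof compares embeddings that are far apart, and says nothing about local minima of high energy. Are the outputs of gradient descent thin?
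\item \textbf{Perplexity.} How does $C$ depend on $k$? How fast must $k$ grow with $n$ for a Gaussian sample to have a single sink?
\item \textbf{Deep sinks.} Some sinks are too shallow to be seen in a plot. Does merging them by depth give a consistent estimator of subpopulations?
\item \textbf{Expanders.} Theorem \ref{thm:density} uses small separators. What happens for random regular graphs of fixed degree?
\end{enumerate}

\section{Proof of the Theorems}
We prove Theorem \ref{thm:ridge} in \S 4.1 and Theorem \ref{thm:thin} in \S 4.2. In \S 4.3 we cut the affinity graph into cells and replace $E$ by a sum over pairs. Theorem \ref{thm:density} is proved in \S 4.4 and the Main Theorem in \S 4.5. Throughout, $B(z,R)$ is a closed disk.

\subsection{No ridges.} Identify $\R^2$ with $\C$. Let $\mathcal{A}$ be the set of distinct points in the sequence, with multiplicities $n_a$, and translate so that $0 \in \mathcal{A}$. Summability implies
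\begin{equation} \label{eq:count}
\#\{a \in \mathcal{A} : |a| \leq R\} = o(R^2).
\end{equation}
For $(z, \zeta) \in \C^2$, define
$$ f_a(z,\zeta) = 1 + (z-a)(\zeta - \bar a), \qquad \Phi = \sum_{a \in \mathcal{A}} \frac{n_a}{f_a}.$$
As $|a| \to \infty$, we have $f_a/|a|^2 \to 1$ locally uniformly. Thus the conics $\{f_a = 0\}$ form a locally finite family, and $\Phi$ is holomorphic outside their union $\mathcal{P}$. Since $u(z) = \Phi(z, \bar z)$, a point $z$ is critical for $u$ exactly when $(z,\bar z)$ belongs to
$$ \Sigma = \{ X \in \C^2 \setminus \mathcal{P} : d\Phi(X) = 0 \}.$$
We prove the stronger statement that \textit{$\Sigma$ is discrete}. The facts about analytic sets that we use can be found in \cite{chirka}.

\subsubsection{Critical points stay away from the poles.} Suppose $f_a(z,\zeta) = 0$ and put $s = z-a$. Then $\zeta - \bar a = -1/s$, and therefore
$$ z - \bar\zeta = \left(|s| + \frac{1}{|s|}\right)\frac{s}{|s|}, \qquad df_a = -\frac{dz}{s} + s\, d\zeta.$$
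For given $(z,\zeta)$, the first equation has at most two solutions $s$. If it has two, $s$ and $s'$, then $s'/s$ is positive and different from 1. The two differentials then have determinant $s/s' - s'/s \neq 0$.

So at most two conics pass through any $X \in \mathcal{P}$, and their differentials at $X$ are linearly independent. Near $X$ and off $\mathcal{P}$, this gives
$$ |d\Phi| \geq c_X \sum_{a:\, f_a(X) = 0} |f_a|^{-2} - C_X,$$
which tends to infinity at $X$. Hence $\Sigma$ misses a neighborhood of $\mathcal{P}$ and is a closed analytic subset of all of $\C^2$.

\subsubsection{A barrier.} Fix $\tau > 0$. We claim that there are arbitrarily large $r$ with
\begin{equation} \label{eq:barrier}
\Sigma \cap \{|f_0| \leq \tau\} \cap \{\max(|z|,|\zeta|) = r\} = \emptyset.
\end{equation}
Let $\Theta = \sum_{a \neq 0} n_a |a|^{-2}$ and $\lambda = 8 + 16\Theta\tau^2$. By \eqref{eq:count}, the condition
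$$ \big| |a| - r \big| \geq \lambda/r \qquad \mbox{for all } a \in \mathcal{A}$$
excludes a subset of $[R,2R]$ of measure $o(R)$. Choose a large $r$ that satisfies it.

Suppose $|\zeta| = r$ and $0 < |f_0| \leq \tau$. Then $|z| \leq (\tau+1)/r$, so $|z-a| \geq |a|/2$ for all $a \neq 0$. The product $|z-a||\zeta - \bar a|$ is at least $\lambda/4$ if $|a| \geq r/2$, and at least $|a|r/4$ if $0 < |a| < r/2$. For large $r$ it is at least 2 in both cases, and so
$$|f_a| \geq \frac{|a|\,|\zeta - \bar a|}{4} \qquad (a \neq 0).$$
Using $|\zeta - \bar a| \geq \lambda/r$, we obtain
$$ |\partial_z \Phi| \geq \frac{n_0\, r}{|f_0|^2} - \sum_{a \neq 0} \frac{n_a |\zeta - \bar a|}{|f_a|^2} \geq \frac{r}{\tau^2} - \frac{16\, \Theta\, r}{\lambda} > 0.$$
If $|z| = r$, the same argument applies to $\partial_\zeta \Phi$. This proves \eqref{eq:barrier}.

\subsubsection{Conclusion.} If $\Sigma$ is not discrete, it has an irreducible component $\Gamma$ of positive dimension. Pick $X_0 \in \Gamma$ and put $\tau = |f_0(X_0)|$. Choose $r$ as in \eqref{eq:barrier}, so large that $X_0$ lies inside the bidisk $Q = \{|z|, |\zeta| \leq r\}$.

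The function $1/f_0$ is holomorphic on $\Gamma$. Its modulus attains a maximum on the compact set $\Gamma \cap Q$, at a point where $|f_0| \leq \tau$. By \eqref{eq:barrier}, this point is interior to $Q$. The maximum principle shows that $f_0$ is constant on $\Gamma$. Now \eqref{eq:barrier} says that the connected set $\Gamma$ does not meet $\partial Q$, so $\Gamma$ is compact. Compact analytic subsets of $\C^2$ are finite, a contradiction. This proves Theorem \ref{thm:ridge}. \qed

\subsection{Thin pictures.} In this subsection `thin' means $(A,\gamma)$-thin, and constants depend only on $A$ and $\gamma$. Summing over dyadic annuli shows that the potential of a thin configuration is bounded everywhere by a constant $K$.

\begin{lemma} \label{lem:annulus}
There are $C$ and $0 < \delta \leq 1/2$ with the following property. If $u$ is the potential of a thin configuration and $u(z_0) \geq 1/4$, then
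\begin{enumerate}
\item $B(z_0,1)$ contains at most $C$ critical points of $u$, and
\item $|\nabla u| \geq \delta$ on some annulus $\{r \leq |z - z_0| \leq r + \delta\} \subset B(z_0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Otherwise there is a sequence of thin configurations, with $z_0 = 0$, whose $\nu$-th member violates the statement with $C = \nu$ and $\delta = 1/\nu$. Order each configuration by distance from the origin. For $j > A$, the $j$-th point has modulus at least $(j/A)^{1/(2-\gamma)}$. Pass to a subsequence along which, for each $j$, the $j$-th point converges or tends to infinity, regarding missing points as lying at infinity. The finite limits form a configuration with $\sum_j w(a_j) < \infty$.

On $\Omega = \{|z| < 2,\ |\zeta - \bar z| < 1\}$ we have
$$ \operatorname{Re} f_a = 1 + \left| \frac{z + \bar\zeta}{2} - a \right|^2 - \frac{|z - \bar\zeta|^2}{4} \geq c\,(1 + |a|^2).$$
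By dominated convergence, $\Phi_\nu \to \Phi$ locally uniformly on $\Omega$, and the derivatives converge as well. Since $\Phi(0,0) \geq 1/4$, the limit configuration is nonempty. By \S 4.1, $d\Phi$ has finitely many zeros on $\{(z,\bar z) : |z| \leq 1\}$, and each is isolated in $\C^2$.

Surround these zeros by small balls in $\Omega$. By Rouch\'e's theorem for holomorphic maps, for large $\nu$ the number of zeros of $d\Phi_\nu$ in each ball is at most the multiplicity of the zero of $d\Phi$. There are none in the rest of the real unit disk. So (1) holds for large $\nu$. Moreover, some closed annulus about the origin inside the unit disk contains no critical point of the limit. On it, $|\nabla u_\nu|$ is bounded below for large $\nu$, so (2) holds too. This is a contradiction.
\end{proof}

Put $\Lambda = 4K/\delta^2 + 2$. Let $y_1, \dots, y_n$ be any configuration, with potential $u$. We call $y_i$ \textit{good} if some thin configuration has a potential $\tilde u$ with
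$$ |u - \tilde u| \leq \delta/2 \quad \mbox{and} \quad |\nabla u - \nabla \tilde u| \leq \delta/2 \qquad \mbox{on } B(y_i, \Lambda).$$

\begin{lemma} \label{lem:good}
If all but $b$ of the points are good, then there are at least $(n-b)/C$ sinks, and at most $2b$ points lie in basins of more than $C$ points.
\end{lemma}

\begin{proof}
Let $y_i$ be good, and follow its streamline to its limit. If the limit is not a sink, jump along a short segment to a point where $u$ is larger, and follow the streamline from there. The critical values visited increase strictly, so the process ends at a sink after finitely many jumps. Choose the jumps so that their total length is at most $\delta/2$ and $u$ varies by at most $1/2$ along each. Since $u(y_i) \geq 1$, we obtain a continuous path on which $u \geq 1/2$.

While the path remains in $B(y_i,\Lambda)$, we have $\tilde u \geq 1/4$ and $u \leq K + 1/4$ on it. The total increase of $u$ along its streamline parts is therefore at most $K$. Each time the path moves from a point to distance 1 from that point, it crosses an annulus given by Lemma \ref{lem:annulus} for $\tilde u$. In this annulus it travels a length of at least $\delta/2$ along streamlines, with $|\nabla u| \geq \delta/2$, and so gains at least $\delta^2/4$. This can happen at most $4K/\delta^2$ times in succession. Hence the path never leaves $B(y_i, \Lambda)$. This disk thus contains both a sink and the limit of the streamline from $y_i$.

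Since $u(y_i) \leq K+1$, the disk $B(y_i, 2\Lambda)$ contains at most $C' = (K+1)(1+4\Lambda^2)$ points. So any disk of radius $\Lambda$ contains at most $C'$ good points. It follows that there are at least $(n-b)/C'$ sinks, and that each basin contains at most $C'$ good points. In a basin of more than $2C'$ points, more than half are not good. Take $C = 2C'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:thin}]
In a thin configuration every point is good, so Lemma \ref{lem:good} applies with $b = 0$. For the upper bound, note that
$$ \Delta w(v) = \frac{4(|v|^2 - 1)}{(1+|v|^2)^3}.$$
At a sink we have $\Delta u \leq 0$, so every sink lies in some $B(y_i,1)$. By Lemma \ref{lem:annulus}, each of these $n$ disks contains at most $C$ critical points.
\end{proof}

\subsection{The t-SNE functional.} From now on constants depend only on $d$ and $k$ unless we indicate otherwise. The affinity graph has vertex set $V = \{1, \dots, n\}$ and an edge wherever $p_{ij} > 0$.

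We use the following theorem of Miller, Teng, Thurston \& Vavasis \cite{mttv}. A $k$-nearest neighbor graph in $\R^d$ has degree at most $C$. Moreover, from any subgraph on $N$ vertices one can delete at most $CN^{1-1/d}$ vertices so that the rest falls into two parts, each of size at most $\frac{d+1}{d+2}N$, with no edge between them. Put
$$ \beta = \frac{1}{2d+2}.$$
It follows that there is $\theta < 1$ such that any set of $N \geq 2$ vertices splits into two parts of size at most $\theta N$, joined by at most $CN^{1-2\beta}$ edges. For large $N$ one adds the separator to the smaller part, and for bounded $N$ one splits off a single vertex.

\begin{lemma} \label{lem:cells}
For $W \subset V$ and $m \geq 1$, there are an ordering $\pi: W \to \{1, \dots, |W|\}$ and a partition of $W$ into intervals of $\pi$, called cells, each of size at most $m$, such that
$$ \sum \log\big(m + |\pi(i) - \pi(j)|\big) \leq C |W| m^{-\beta}.$$
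The sum runs over the edges joining different cells. In particular, there are at most $C|W|m^{-\beta}$ such edges.
\end{lemma}

\begin{proof}
Split recursively until all parts have size at most $m$, always listing one part before the other. Splitting a set of size $N > m$ contributes at most $CN^{1-2\beta}\log(2N) \leq CN^{1-\beta}$ to the sum. Charge $CN^{-\beta}$ to each of its vertices. The split sets containing a given vertex have sizes at least $m, m/\theta, m/\theta^2, \dots$, so that vertex is charged at most $Cm^{-\beta}$.
\end{proof}

Next we linearize the logarithm, a device known from the optimization of neighbor embeddings \cite{yang}. Fix an embedding $y$ and put $c_{ij} = Z(y) p_{ij}$. For $W \subset V$, define
$$ H_W(y') = \sum_{i,j \in W,\ i \neq j} \Big( c_{ij}\, \ell(y_i' - y_j') + w(y_i' - y_j') \Big).$$

\begin{lemma} \label{lem:linear}
If $E(y) \leq \inf E + \eta$ with $0 \leq \eta \leq 1$, then $Z(y) \leq Cn$, all $c_{ij} \leq C$, and $H_V(y) \leq \inf H_V + C\eta n$.
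\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:cells} with $W = V$ and $m = 1$, and place vertex $i$ at $(\pi(i),0)$. Since $p_{ij} \leq 1/n$, this embedding has energy at most $C + \log(4n)$. As $\log Z(y) \leq E(y)$, the first two claims follow. For any $y'$, the inequality $\log t \leq t - 1$ gives
$$ -\eta \leq E(y') - E(y) \leq \frac{H_V(y') - H_V(y)}{Z(y)},$$
which proves the third.
\end{proof}

\subsection{Spreading.} We keep the weights $c_{ij} \leq C$ fixed. Call a configuration $y \in (\R^2)^W$ \textit{quasi-minimal} if
\begin{equation} \label{eq:quasi}
H_W(y') \geq H_W(y) - |W|^{-\beta/2}\, \#\{i : y_i' \neq y_i\} \qquad \mbox{for all } y'.
\end{equation}
By Lemma \ref{lem:linear} with $\eta = 0$, a minimizer of $E$ is quasi-minimal with $W = V$. Theorem \ref{thm:density} is therefore a special case of the next lemma.

\begin{lemma} \label{lem:spread}
There are $\gamma = \gamma(d) > 0$ and $A = A(d,k)$ such that every quasi-minimal configuration is $(A,\gamma)$-thin.
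\end{lemma}

The proof descends from large scales to small ones, as in the local energy estimates of Alberti, Choksi \& Otto \cite{aco}. A crowded disk can be relieved by cutting it into cells and scattering them, unless long edges hold it together. We therefore control the points and the long edges simultaneously.

\subsubsection{The induction.} Write $r_{ij} = |y_i - y_j|$. For a disk $B$ of radius $R$, let
$$ N(B) = \#\{i \in W : y_i \in B\}, \qquad T(B) = \sum_{y_i, y_j \in B} c_{ij} \sqrt{r_{ij}/R}.$$
Set $\gamma = \min(\beta/4, \kappa/8)$, where $\kappa > 0$ is the absolute constant in \eqref{eq:edge} below. We show that there is $R_0$ such that every disk of radius $R \geq R_0$ satisfies
\begin{equation} \label{eq:ind}
\frac{N(B)^2}{R^2} + T(B) \leq R^{2-2\gamma}.
\end{equation}
This gives $N(B) \leq R^{2-\gamma}$ for $R \geq R_0$, and hence the lemma with $A = R_0^2$.

If $R \geq |W|$, the left side of \eqref{eq:ind} is at most $1 + CR$, so \eqref{eq:ind} holds once $R_0$ is large. It therefore suffices to prove \eqref{eq:ind} for $B = B(0,R)$ with $R_0 \leq R \leq |W|$, assuming it for all disks of radius at least $2R$.

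Write $M = R^{2-2\gamma}$. We use a parameter $L \geq 10$, to be chosen later, and require $R_0 \geq L$. Only the constants written $C_L$ depend on $L$.

\subsubsection{A random competitor.} Choose $\rho$ uniformly in $[R,2R]$, and let $U = \{i \in W : |y_i| \leq \rho\}$. By the induction hypothesis,
\begin{equation} \label{eq:U}
|U| \leq 4R^{2-\gamma}, \qquad |U| R^{-1/2} \leq |U| R^{-\beta/2} \leq 4MR^{-\gamma}.
\end{equation}
Partition $U$ into cells by Lemma \ref{lem:cells} with $m = \sqrt{R}$.

Fix $D \in [R^{1/2}, R^{3/4}]$, and take a square grid of mesh $D$ with an independent uniform shift. Let $b_i$ be the center of the square containing $y_i$. A \textit{piece} consists of the vertices of one cell that lie in one square. Let $\sigma = \pm 1$ be a fair sign. For each cell $S$ and each piece $P$, let $\xi_S$ and $\xi'_P$ be uniform in the unit disk. All these variables are independent. For $i \in P \subset S$, put
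$$ y_i' = y_i + \sigma b_i + D \xi'_P + LR\, \xi_S,$$
and leave the vertices outside $U$ where they are.

The last term scatters the cells. When $\sigma = -1$, each cell is also contracted to diameter at most $4D$. The opposite sign is included so that, given $\rho$ and the grid, $y_i' - y_i$ has mean zero. For $i \in U$ we have $|y_i' - y_i| \leq 2LR$ and $|y_i'| \leq 3LR$. By \eqref{eq:quasi}, \eqref{eq:U} and $R \leq |W|$,
\begin{equation} \label{eq:lower}
\E\, H_W(y') - H_W(y) \geq -4MR^{-\gamma}.
\end{equation}
We now bound the left side from above.

\subsubsection{Attraction inside $U$.} Condition on $\rho$, and consider an edge of length $r$ within one cell. If its ends lie in the same square, its length does not change. They lie in different squares with probability at most $2r/D$, and with probability one if $r \geq 2D$. In that event the new length is at most $4D$ for $\sigma = -1$ and at most $2r + 4D$ for $\sigma = 1$, so the mean change in $\ell$ is at most
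$$ C + \log \frac{D(D+r)}{r^2}.$$
Put $t = \sqrt{r/D}$. The expected change is thus at most $Ct$ if $r < 2D$, and at most $C - 2\log t$ if $r \geq 2D$. These constants are absolute. In both cases the expected change is at most
\begin{equation} \label{eq:edge}
\frac{1}{2\kappa}\, \frac{t}{1+t} - \log(1+t)
\end{equation}
for an absolute constant $\kappa > 0$.

An edge joining two different cells has old and new length at most $6LR \leq 6R^2$. It therefore obeys the bound \eqref{eq:edge} up to an error $C\log R$. There are at most $C|U|R^{-\beta/2}$ such edges. Define
$$ g(D) = \E \sum_{i,j \in U} c_{ij} \log\left(1 + \sqrt{r_{ij}/D}\right),$$
where the expectation is over $\rho$. Since $D\,\partial_D \log(1+t) = -t/(2+2t)$, the edges inside $U$ contribute at most
\begin{equation} \label{eq:inside}
-g(D) - \kappa^{-1} D g'(D) + CMR^{-\gamma}\log R.
\end{equation}

\subsubsection{Attraction across the boundary.} Consider an edge of length $r$ with an end in $B(0,2R)$. We estimate its contribution on the event that exactly one of its ends is in $U$.

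If $r < 4LR$, this event has probability at most $r/R$, and on it $\ell$ increases by at most $2\log(6LR/r)$. If $r \geq 4LR$, we use Taylor's formula. The displacement has mean zero and length at most $2LR \leq r/2$, and $\nabla^2 \ell(v) \leq 2|v|^{-2} I$. The mean increase is therefore at most $16L^2R^2/r^2$. In both cases the expected contribution is at most
$$ C_L\, c_{ij} \min\left(\sqrt{r/R},\ R^2/r^2\right).$$
The edges with $r \leq R$ lie in $B(0,3R)$. For $s \geq 1$, those with $2^{s-1}R < r \leq 2^s R$ lie in $B(0,2^{s+1}R)$ and have total weight at most $2T(B(0,2^{s+1}R))$. By the induction hypothesis, the total contribution is at most
\begin{equation} \label{eq:across}
C_L M + C_L \sum_{s \geq 1} 4^{-s}\, 2^{(s+1)(2-2\gamma)} M \leq C_L M.
\end{equation}

\subsubsection{Repulsion.} Let $\xi$ be uniform in the unit disk. Since $w$ is radially decreasing, for all $v$ and all $s > 0$,
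\begin{equation} \label{eq:avg}
\E\, w(v + s\xi) \leq \E\, w(s\xi) = \frac{\log(1+s^2)}{s^2}.
\end{equation}
The repulsion within a piece does not change. There are at most $|U|\sqrt{R}$ pairs that lie in different pieces of one cell. By \eqref{eq:avg} with $s = D$ and by \eqref{eq:U}, their expected new repulsion is at most $CMR^{-\gamma}\log R$.

The remaining affected pairs consist of some $i \in U$ and some $j$ outside the cell $S$ of $i$. If $|y_j| \leq 6LR$, we average over $\xi_S$ and use \eqref{eq:avg} with $s = LR$. If $|y_j| > 6LR$, then $w(y_i' - y_j) \leq 4|y_j|^{-2}$. By the induction hypothesis,
$$ \E \sum_{j \notin S} w(y_i' - y_j') \leq \frac{C\log R}{(LR)^2}\,(6LR)^{2-\gamma} + \sum_{|y_j| > 6LR} \frac{4}{|y_j|^2} \leq C(LR)^{-\gamma}\log R,$$
conditionally on $\rho$. Summing over $i \in U$, the expected new repulsion of these pairs is at most $CL^{-\gamma}M\log R$.

We bound their old repulsion from below using only pairs in $B$. Let $N = N(B) \leq |U|$ and $\sqrt{R} \leq s \leq R$. Cover $B$ by at most $CR^2/s^2$ disjoint squares of diameter $s$. By Cauchy--Schwarz, at least $cN^2s^2/R^2$ ordered pairs in $B$, including the diagonal, are within distance $s$. At most $N\sqrt{R}$ of them lie in a common cell. Since
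$$ w(v) = \int_{|v|}^\infty \frac{2s\, ds}{(1+s^2)^2} \geq \int_{\sqrt{R}}^{R} 1_{|v| \leq s}\, \frac{ds}{s^3},$$
the old repulsion between different cells is at least $cN^2R^{-2}\log R - NR^{-1/2}$. Altogether, the expected change in repulsion is at most
\begin{equation} \label{eq:rep}
-c\,\frac{N^2}{R^2}\log R + C\left(L^{-\gamma} + R^{-\gamma}\right) M \log R.
\end{equation}

\subsubsection{Conclusion.} Combining \eqref{eq:lower}, \eqref{eq:inside}, \eqref{eq:across} and \eqref{eq:rep} gives
$$ g(D) + \kappa^{-1}Dg'(D) + h \leq 0 \qquad \mbox{for } R^{1/2} \leq D \leq R^{3/4},$$
where
$$ h = \left(c\,\frac{N^2}{R^2} - \varepsilon M\right)\log R, \qquad \varepsilon = CL^{-\gamma} + CR^{-\gamma} + \frac{C_L}{\log R}.$$
The number $h$ does not depend on $D$, so $D^\kappa (g(D) + h)$ is nonincreasing. Comparing the two endpoints, and using $g(R^{1/2}) \leq CR^{2-\gamma}\log R$ and $\kappa/4 \geq 2\gamma$, we get
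$$ g(R^{3/4}) + (1 - R^{-\kappa/4})\, h \leq R^{-\kappa/4} g(R^{1/2}) \leq CMR^{-\gamma}\log R.$$
For $r \leq 2R$, concavity of the logarithm gives
$$ \log\left(1 + \sqrt{r/R^{3/4}}\right) \geq \sqrt{\frac{r}{2R}}\, \log\left(1 + \sqrt{2}R^{1/8}\right) \geq \frac{\log R}{12}\sqrt{\frac{r}{R}}.$$
Thus $g(R^{3/4}) \geq T(B)(\log R)/12$. Once $R^{-\kappa/4} \leq 1/2$, we conclude that
$$ \frac{N^2}{R^2} + T(B) \leq \left(CL^{-\gamma} + CR^{-\gamma} + \frac{C_L}{\log R}\right) M.$$
Choosing first $L$ and then $R_0$ large makes the bracket at most 1. This proves \eqref{eq:ind}, and with it Lemma \ref{lem:spread} and Theorem \ref{thm:density}. \qed

\subsection{Nearly optimal embeddings.} Part (1) of the Main Theorem follows from Theorems \ref{thm:thin} and \ref{thm:density}. A nearly optimal embedding need not be thin, but we will show that most of its points are good, with $A$ and $\gamma$ as in Lemma \ref{lem:spread}.

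Let $E(y) \leq \inf E + \eta$ with $0 < \eta \leq 1$. Apply Lemma \ref{lem:cells} to $V$ with $m = 1/\eta$, and write $h_S = \inf H_S$ for each cell $S$.

\subsubsection{Gluing the cells.} We claim that
\begin{equation} \label{eq:glue}
\inf H_V \leq \sum_S h_S + C\eta^\beta n.
\end{equation}
Take any configuration of a cell $S$. In each coordinate, shorten every gap longer than $m$ between consecutive values to length $m$. No distance increases, and a distance that changes remains at least $m$. So $H_S$ increases by at most $|S|^2/m^2 \leq |S|/m$. The configuration now fits in a square of side $m^2$.

Place the lower left corner of this square at $(2m^2\pi_S, 0)$, where $\pi_S = \min_{i \in S}\pi(i)$. The distance between points $i \in S$ and $j \in S'$ of different cells then lies between $m^2|\pi_S - \pi_{S'}|$ and $4m^2(m + |\pi(i) - \pi(j)|)$. The repulsion between cells is at most $Cn/m^3$. By Lemma \ref{lem:cells}, the attraction between cells is at most $Cnm^{-\beta}$. This proves \eqref{eq:glue}.

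Attraction is nonnegative, so \eqref{eq:glue} and Lemma \ref{lem:linear} imply
\begin{equation} \label{eq:excess}
\sum_S \big(H_S(y) - h_S\big) + \sum_S \sum_{i \in S,\ j \notin S} w(y_i - y_j) \leq C\eta^\beta n.
\end{equation}

\subsubsection{Repairing each cell.} This step is an elementary case of Ekeland's principle \cite{ekeland}. Start with the restriction of $y$ to $S$. As long as \eqref{eq:quasi} fails for $W = S$, pass to a configuration that violates it. Each step lowers $H_S$ by more than $\eta^{\beta/2}$ per point moved. The process therefore stops at a quasi-minimal configuration $(\tilde y_i)_{i \in S}$. By Lemma \ref{lem:spread} this configuration is thin, so its potential satisfies $\tilde u_S \leq K$.

Let $J$ be the set of vertices moved at some step, over all cells. By \eqref{eq:excess}, we have $|J| \leq C\eta^{\beta/2}n$.

\subsubsection{Most points are good.} Define
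$$ v_S(z) = \sum_{j \notin S} w(z - y_j) + \sum_{j \in S \cap J} \big( w(z - y_j) + w(z - \tilde y_j) \big).$$
Since $|\nabla w| \leq w$, both $|u - \tilde u_S|$ and $|\nabla u - \nabla \tilde u_S|$ are at most $v_S$. Moreover,
$$ v_S \leq 2(1+\Lambda^2)\, v_S(y_i) \qquad \mbox{on } B(y_i, \Lambda).$$
Thus $y_i$, for $i \in S$, is good whenever $v_S(y_i) \leq \delta/(4 + 4\Lambda^2)$. Since $\tilde y_i = y_i$ for $i \notin J$, \eqref{eq:excess} gives
\begin{align*}
\sum_S \sum_{i \in S \setminus J} v_S(y_i) &\leq C\eta^\beta n + \sum_S \sum_{j \in S \cap J} \big( \tilde u_S(y_j) + \tilde u_S(\tilde y_j) \big) \\
&\leq C\eta^\beta n + 2K|J| \leq C\eta^{\beta/2} n.
\end{align*}
By Markov's inequality, all but $C\eta^{\beta/2}n$ points are good. Choose $\eta_0 \leq 1$ so that this number is at most $n/2$ for $\eta \leq \eta_0$. Since $\beta/2 = 1/(4d+4)$, Lemma \ref{lem:good} gives part (2) of the Main Theorem. \qed

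\section{Examples}
\subsection{A continuous ring.} The uniform probability measure on a circle of radius $b > 1$ has potential
$$ u(z) = \left( (|z|^2 + 1 - b^2)^2 + 4b^2 \right)^{-1/2}.$$
It is maximal on the entire circle $|z|^2 = b^2 - 1$. Theorem \ref{thm:ridge} thus fails for general measures, and the number of sinks cannot be read off from a mean field limit.

\subsection{A strand.} For the points $(j/s, 0)$ with $j \in \mathbb{Z}$, Poisson summation gives
$$ u(x,0) = \frac{\pi s \sinh(2\pi s)}{\cosh(2\pi s) - \cos(2\pi s x)}.$$
This configuration is thin, and every one of its points is a sink. For large $s$ it shows no visible clumps, and the relative depth of the sinks is about $4e^{-2\pi s}$. The sinks of Theorem \ref{thm:thin} therefore need not come from gaps in the picture, and they can be very shallow.

\subsection{Uniform affinities.} If $k = n-1 \geq 3$ and all affinities are equal, every minimizer is a single point \cite{li} and has one sink. The dependence of $C$ on $k$ in the Main Theorem is therefore necessary.

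\begin{thebibliography}{99}

\bibitem{aco} G. Alberti, R. Choksi and F. Otto, Uniform energy distribution for an isoperimetric problem with long-range interactions, J. Amer. Math. Soc. 22 (2009).

\bibitem{arora} S. Arora, W. Hu and P. Kothari, An analysis of the t-SNE algorithm for data visualization, COLT 2018.

\bibitem{bergam} N. Bergam, S. Snoeck and N. Verma, t-SNE exaggerates clusters, provably, ICLR 2026.

\bibitem{bohm} J. N. B\"ohm, P. Berens and D. Kobak, Attraction-repulsion spectrum in neighbor embeddings, J. Mach. Learn. Res. 23 (2022).

\bibitem{calder} J. Calder, Z. Huang, R. Murray and A. Pickarski, On the continuum limit of t-SNE for data visualization, arXiv:2604.12041.

\bibitem{chirka} E. M. Chirka, Complex Analytic Sets, Kluwer, 1989.

\bibitem{ekeland} I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974).

\bibitem{enciso} A. Enciso and D. Peralta-Salas, The finiteness conjecture for equilibria of electric fields generated by point charges of one sign, arXiv:2609.03965.

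\bibitem{fh} K. Fukunaga and L. Hostetler, The estimation of the gradient of a density function, with applications in pattern recognition, IEEE Trans. Inform. Theory 21 (1975).

\bibitem{haridas} N. Haridas and R. Murray, On the abundance of critical points of the t-SNE energy, arXiv:2609.04379.

\bibitem{li} R. Li and E. Mossel, Some theoretical limitations of t-SNE, arXiv:2604.13295.

\bibitem{fit} G. Linderman, M. Rachh, J. Hoskins, S. Steinerberger and Y. Kluger, Fast interpolation-based t-SNE for improved visualization of single-cell RNA-seq data, Nature Methods 16 (2019).

\bibitem{ls} G. Linderman and S. Steinerberger, Clustering with t-SNE, provably, SIAM J. Math. Data Sci. 1 (2019).

\bibitem{bh} L. van der Maaten, Accelerating t-SNE using tree-based algorithms, J. Mach. Learn. Res. 15 (2014).

\bibitem{maaten} L. van der Maaten and G. Hinton, Visualizing data using t-SNE, J. Mach. Learn. Res. 9 (2008).

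\bibitem{mttv} G. Miller, S.-H. Teng, W. Thurston and S. Vavasis, Separators for sphere-packings and nearest neighbor graphs, J. ACM 44 (1997).

\bibitem{mp} R. Murray and A. Pickarski, Large data limits and scaling laws for tSNE, arXiv:2410.13063.

\bibitem{pezzotti} N. Pezzotti et al., GPGPU linear complexity t-SNE optimization, IEEE Trans. Vis. Comput. Graph. 26 (2020).

\bibitem{yang} Z. Yang, J. Peltonen and S. Kaski, Optimization equivalence of divergences improves neighbor embedding, ICML 2014.

\bibitem{zs} Y. Zhang and S. Steinerberger, t-SNE, forceful colorings and mean field limits, arXiv:2102.13009.

\end{thebibliography}

\end{document}
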